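\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{The Gain from Principal Components in Bump Hunting Grows with the Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastPRIM algorithm encloses the mode of a normal population in a centered box, and the box becomes smaller after a rotation to principal components. We ask how this gain in volume depends on the probability of the box. For every non-diagonal covariance matrix, in every dimension, we prove that the gain increases strictly from $1$ to $(\det R)^{-1/2}$, where $R$ is the correlation matrix. The reason is an exact extremal property. Among all parallelotopes of a given standard Gaussian measure, and even among all combinatorial cubes, the centered cube has the smallest second moment and grows fastest under dilation. It follows that the largest absolute coordinate of a centered normal vector is least dispersed, in the star order, when the coordinates are independent with equal variances. This strengthens \v Sid\'ak's inequality for a common threshold, and gives the exact scale-free bound on the density of that maximum at every quantile.\\
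\textbf{Key words:} Anti-concentration, Bump hunting, Gaussian measure, Principal components, \v Sid\'ak's inequality, Star order.
\end{abstract}

\section{Introduction}\label{Intro}

The Patient Rule Induction Method (PRIM) of \citet{FriedmanFisher1999} searches for a box of prescribed probability $\beta$ on which a response is large on average. \citet{DazardRao2010} proposed to run it after a rotation to sparse principal components (PCs). To explain why rotating helps, \citet{DiazDazardRao2014} introduced fastPRIM, whose output for a normal population is a centered box with the same probability on every marginal. They justified the rotation by the fact that the smallest box around an ellipsoid of concentration is parallel to its axes. Later, \citet{LiuEtAl2023} studied which components should be peeled when not all of them are.

The simulations of \citet[Section 5]{DiazDazardRao2014} show something that an argument about a fixed ellipsoid does not address. The advantage of the PC space rises quickly with the dimension, and it also varies, more mildly, with the coverage. We ask whether this second dependence has a direction. If the boxes in the two spaces are given the same probability $\beta$, is the rotation worth more when $\beta$ is larger?

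After standardizing the population, the box in the input space becomes a parallelotope $B$ and the box in the PC space becomes a centered cube $Q$. The question is then whether, for the standard Gaussian measure $\gamma$,
\begin{equation}\label{reverseS}
\gamma(B)=\gamma(Q)\quad\Longrightarrow\quad\gamma(tB)\le\gamma(tQ)\ \text{ for all }t\ge1 .
\end{equation}
The opposite extreme is known: by the S-inequality of \citet{LatalaOleszkiewicz1999}, slabs grow slowest among symmetric convex sets of a given measure. The comparison of boxes with cubes goes back to \citet{Sidak1967} and \citet{Khatri1967}, whose inequality was extended by \citet{Royen2014} and refined by \citet{AssoulineChorSadovsky2024}. An analogue for simplices was recently proved by \citet{Mulgund2026}. Those comparisons hold the distances from the origin to the facets fixed, whereas (\ref{reverseS}) holds the probability fixed.

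In infinitesimal form, (\ref{reverseS}) bounds the density $f_M$ of $M=\max_j|X_j|$ for a centered normal vector $X$ in $\mathbb R^p$. Such bounds are a basic tool of high-dimensional inference \citep{Nazarov2003,CCK2015}. The best one we know of that is free of the covariance is $tf_M(t)\le4\log(2p)$ for $p\ge3$, due to \citet[Proposition 5]{Vijaykumar2026}.

We prove (\ref{reverseS}) for every dimension and every probability, with its case of equality. To our knowledge the inequality is new. The proof starts from the dissection of a polytope that \citet{Rogers1958} devised for sphere packings, and the main work is to find an exact entropy inequality adapted to that dissection.

Section \ref{Notation} defines the gain and establishes two facts about the normal quantile function. Section \ref{SecKernel} uses them to build a kernel, which is the analytic core of the paper. Section \ref{SecDissection} describes the dissection. The main results are in Section \ref{SecComparison}. Theorem \ref{main} shows that the centered cube has the smallest second moment, Theorem \ref{dilation} gives (\ref{reverseS}), and Theorem \ref{gain} answers the question about fastPRIM. Theorem \ref{maxima} finds the largest possible value of $tf_M(t)$ at each quantile.

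\section{Notation and basic concepts}\label{Notation}

Let $W\sim N(\mathbf 0,\mathbf I)$ in $\mathbb R^p$, with law $\gamma$. Put $u(t)=\Prob[|W_1|\le t]=\sqrt{2/\pi}\int_0^te^{-x^2/2}dx$ and $T=u^{-1}$. A \emph{centered cube} is an orthogonal image of $[-t,t]^p$. It has measure $\beta$ when $t=T(\beta^{1/p})$.

We call $\mathcal P_p$ the class of $p$-dimensional convex polytopes in $\mathbb R^p$ in which every face of dimension $d\ge1$, the polytope itself included, has at most $2d$ facets. It contains all bounded boxes, all parallelotopes and all polytopes combinatorially equivalent to the cube. They need not contain the origin.

\subsection{Principal Components and the Gain}

Let $X\sim N(\mathbf 0,\Sigma)$, where $\Sigma$ is positive definite with eigenvalues $\lambda_1,\dots,\lambda_p$ and correlation matrix $R$. In PC coordinates, the fastPRIM box of probability $\beta$ has half-sides $\sqrt{\lambda_j}\,T(\beta^{1/p})$. Its volume is
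\[
V_{PC}(\beta)=\bigl(2T(\beta^{1/p})\bigr)^p\sqrt{\det\Sigma}.
\]
Here $\beta$ is the total probability after all covering steps, and we call it the \emph{coverage}.

In the input coordinates, a centered box with equal marginal probabilities has half-sides $t\sqrt{\Sigma_{jj}}$. We choose $t$ so that its joint probability is exactly $\beta$, and call its volume $V(\beta)$. We also consider the least volume $V^*(\beta)$ of any box of probability $\beta$ with sides parallel to the input axes. The two corresponding \emph{gains} are
\[
G(\beta)=\frac{V(\beta)}{V_{PC}(\beta)},\qquad G^*(\beta)=\frac{V^*(\beta)}{V_{PC}(\beta)}.
\]

\subsection{The Normal Quantile Function}

The function $T$ extends to an odd analytic function on $(-1,1)$, whose Taylor coefficients were studied by \citet{Carlitz1963}. We write
\[
T'(v)=\sum_{n\ge0}b_nv^{2n},\qquad \frac{T(v)^2}{2}=\sum_{k\ge1}\frac{g_k}{k}v^{2k}.
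\]
From $T'=\sqrt{\pi/2}\,e^{T^2/2}$ we get $g_1=\pi/4$ and
\begin{equation}\label{recursion}
nb_n=\sum_{k=1}^ng_kb_{n-k}.
\end{equation}

\begin{lem}\label{coefficients}
We have $b_0>b_1>\cdots>0$ and $\pi/4=g_1<g_2<\cdots<1$, with $g_k\to1$. In particular, both expansions are valid for $|v|<1$.
\end{lem}

\begin{proof}
On the plane cut along the negative axis, let $U(w)=u(\sqrt{2w})$, so that $U'(w)=e^{-w}/\sqrt{\pi w}$. Both $U^2$ and $\sqrt w\,U$ extend to entire functions with a simple zero at the origin. Write $w=x+iy$. By the usual asymptotics of the error function, uniformly in $|y|\le\pi$, we have $U\to1$ as $x\to+\infty$ and $|U|\to\infty$ as $x\to-\infty$. For $0<y\le\pi$,
\[
\partial_x\Imag U=-|U'|\sin\bigl(y+\tfrac12\arg w\bigr),
\]
and $\arg w$ decreases from $\pi$ to $0$ as $x$ increases. Hence $\Imag U>0$ if $0<y\le\pi/2$, and $\Imag U<0$ if $y=\pi$.

If $\pi/2<y<\pi$, the sine changes sign once, from negative to positive, at a point $x_0(y)$. Then $\Imag U$ is positive on $[x_0(y),\infty)$ and increases from $-\infty$ on $(-\infty,x_0(y))$. So it has a single zero $x(y)<x_0(y)$, which is simple and therefore smooth in $y$. As $y\downarrow\pi/2$ we have $x(y)<x_0(y)\to-\infty$. As $y\uparrow\pi$ we have $x(y)\to+\infty$, because $\Imag U<0$ on the line $y=\pi$.

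Along the curve $w(y)=x(y)+iy$ the function $v(y)=U(w(y))$ is real. Taking imaginary parts in $w'=v'/U'$ gives $1=v'\sin(y+\frac12\arg w)/|U'|$. The sine is negative on the curve, so $v$ decreases, and its limit is $1$. Thus $v>1$.

In the region between this curve and its mirror image, $U^2$ vanishes only at the origin. Using $U^2$ as a local coordinate, we find that the residues there of $U^{-2k}$ and $U^{-2n-1}/\sqrt{2w}$ are $g_k$ and $b_n/2$. Integrate these two functions around the region, cut off by two vertical segments that recede to infinity. In the limit, the right segment contributes $2\pi i$ to the first integral, and all other vertical contributions vanish. Since $dw/\sqrt{2w}=\sqrt{\pi/2}\,e^w\,dv$ on the curve,
\[
g_k=1-\frac1\pi\int_{\pi/2}^{\pi}v^{-2k}\,dy,\qquad
b_n=\sqrt{\frac2\pi}\int_{\pi/2}^{\pi}v^{-2n-1}e^{x(y)}|v'|\sin y\,dy .
\]
The claims follow from $v>1$.
\end{proof}

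For $z>0$ let $\tau(z)=T(e^{-z})$, the half-side of the centered cube of measure $e^{-pz}$. With $a_n=b_n/(2n+1)$ and $q_k=2g_k/k$,
\begin{equation}\label{tau}
\tau(z)=\sum_{n\ge0}a_ne^{-(2n+1)z},\quad \tau(z)^2=\sum_{k\ge1}q_ke^{-2kz},\quad -\tau'(z)=\sqrt{\frac\pi2}\,e^{-z+\tau(z)^2/2}.
\end{equation}
Define $c=-\tau/\tau'$. An integration by parts gives
\begin{equation}\label{cdef}
c(z)=1-\E\bigl[W_1^2\bigm| |W_1|\le\tau(z)\bigr]=1-\sum_{k\ge1}\frac{q_k}{2k+1}e^{-2kz}.
\end{equation}
So $c$ is increasing and concave, with $c(0+)=0$. Putting $r_k=2kq_k/(2k+1)$, we have
\begin{equation}\label{rk}
c'(z)=\sum_{k\ge1}r_ke^{-2kz},\qquad \sum_{k\ge1}\frac{r_k}{2k}=1,\qquad\sum_{k\ge1}r_k=\infty .
\end{equation}

\section{A Kernel Built from the Normal Quantiles}\label{SecKernel}

The proof of Theorem \ref{main} will average a family of entropy inequalities indexed by a level $\sigma>0$. In this section we construct the averaging measure, and show that the resulting quadratic form has the sign we need. Throughout, $\ell>0$ is fixed and $\theta=c(\ell)/c'(\ell)$.

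\subsection{The Averaging Measure}

Let $D(s)=\sum_{k\ge1}r_k/(2k-s)$. This function has nonzero imaginary part off the real axis, is positive for $s<2$, and increases from $-\infty$ to $+\infty$ between consecutive poles. Its zeros are therefore simple, and they form a sequence $\zeta_N\in(2N,2N+2)$, $N\ge1$. Since
\[
\frac{q_k}{\zeta-2k}-\frac{r_k}{2k\zeta}=\frac{\zeta+1}{\zeta}\cdot\frac{r_k}{\zeta-2k},
\]
it follows from (\ref{rk}) that
\begin{equation}\label{root}
\sum_{k\ge1}\frac{q_k}{\zeta_N-2k}=\frac1{\zeta_N}.
\end{equation}
All terms of this series but at most one have $|\zeta_N-2k|\ge1$. Their absolute sum is bounded uniformly in $N$ by the Cauchy--Schwarz inequality, and then (\ref{root}) bounds the remaining term. As $q_k\ge1/k$, there is an absolute constant $C$ such that
\begin{equation}\label{separation}
\sum_{k\ge1}\frac{q_k}{|\zeta_N-2k|}\le C,\qquad\frac{\zeta_N}{|\zeta_N-2k|}\le Ck^2 .
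\end{equation}

\begin{lem}\label{measure}
Let $m_k=(1+2k\theta)e^{-2k\ell}$. There are numbers $\nu_N>0$ such that
\begin{equation}\label{moments}
\sum_{N\ge1}\frac{\nu_N}{\zeta_N-2k}=m_k,\qquad k=0,1,2,\dots
\end{equation}
\end{lem}

\begin{proof}
The function $wD(-w)=\sum_kr_kw/(w+2k)$ is a complete Bernstein function. Its reciprocal is therefore a Stieltjes function \citep[Theorem 7.3]{SSV2012}. That is, it equals a constant plus $\int_{[0,\infty)}(w+\zeta)^{-1}\kappa(d\zeta)$, for a positive measure $\kappa$ with $\int(1+\zeta)^{-1}\kappa(d\zeta)<\infty$. The constant is zero because $\sum r_k=\infty$. The reciprocal is meromorphic, so $\kappa$ consists of atoms $\kappa_N>0$ at $\zeta_0=0,\zeta_1,\zeta_2,\dots$ Thus
\[
-\frac1{sD(s)}=\sum_{N\ge0}\frac{\kappa_N}{\zeta_N-s},
\]
and this sum vanishes at $s=2k$ for $k\ge1$. Integrating the identity
\[
\frac{\zeta}{(\zeta-2k)(\zeta-s)}=\frac1{2k-s}\left(\frac{2k}{\zeta-2k}-\frac{s}{\zeta-s}\right)
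\]
against $\kappa$, we get
\begin{equation}\label{partial}
\sum_{N\ge1}\frac{\kappa_N\zeta_N}{(\zeta_N-2k)(\zeta_N-s)}=\frac1{(2k-s)D(s)},\qquad k\ge1 .
\end{equation}
Define $\nu_N=\kappa_N\zeta_N\sum_{k\ge1}r_km_k/(\zeta_N-2k)$. Multiply (\ref{partial}) by $r_km_k$ and sum over $k$. The double series converges absolutely by (\ref{separation}), and we obtain
\[
\sum_{N\ge1}\frac{\nu_N}{\zeta_N-s}=\frac1{D(s)}\sum_{k\ge1}\frac{r_km_k}{2k-s}.
\]
Letting $s\to2k$ gives (\ref{moments}) for $k\ge1$. At $s=0$ the right side is $1-c(\ell)+\theta c'(\ell)=1=m_0$.

It remains to check the sign. Fix $\zeta=\zeta_N$ and let $A(z)=\sum_kr_ke^{-2kz}/(\zeta-2k)$, so that $\nu_N=\kappa_N\zeta\,(A(\ell)-\theta A'(\ell))$. We have $A(0)=0$ and $A'=c'-\zeta A$. Hence
\[
A(\ell)=\int_0^\ell c'(\ell-x)e^{-\zeta x}dx=c(\ell)-\zeta\int_0^\ell c(\ell-x)e^{-\zeta x}dx,
\]
and so
\[
A(\ell)-\theta A'(\ell)=\zeta\int_0^\ell\bigl[\theta c'(\ell-x)-c(\ell-x)\bigr]e^{-\zeta x}dx .
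\]
This is positive because $c/c'$ is strictly increasing.
\end{proof}

Let $\nu$ be the measure on $(0,\infty)$ with density $\sum_N\nu_Ne^{-\zeta_N\sigma}$. By (\ref{moments}) with $k=0$, it is a probability measure. We write $\bar\nu(z)=\nu((z,\infty))>0$.

\subsection{The Kernel}

For $z,z'\ge0$ define the symmetric kernel
\begin{equation}\label{kernel}
K(z,z')=(1-\theta\partial_\ell)\bigl[\tau(z+\ell)\tau(z'+\ell)\bigr]-\int_0^{\min(z,z')}\tau(z-\sigma)\tau(z'-\sigma)\,\nu(d\sigma).
\end{equation}
Note that $K(0,0)=\sum_kq_km_k>0$. The sign of the mixed derivative of $K$ will come from the next lemma, where
\[
H(x)=\sum_{j\ge0}\frac{a_jx}{x-2j-1}=\sum_{j\ge0}b_j\left(\frac1{2j+1}+\frac1{x-2j-1}\right).
\]

\begin{lem}\label{sign}
For every $N\ge1$ and $\delta>0$,
\[
\sum_{i\ge0}b_ie^{-(2i+1)\delta}H(\zeta_N-2i-1)\ge0 .
\]
\end{lem}

\begin{proof}
Write $\zeta_N=2N+\eta$ with $0<\eta<2$, and put $x_n=2n-1+\eta$, so that $\zeta_N-2i-1=x_{N-i}$. Let
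\[
S(x)=\sum_{j\ge0}\left(\frac1{2j+1}+\frac1{x-2j-1}\right).
\]
Both $H$ and $S$ are termwise nonnegative for $x\le0$. In particular we may drop the terms with $i>N$. If $x_n>0$, the $j$-th term of $S(x_n)$ is positive for $j<n$ and negative for $j\ge n$. Since the $b_j$ decrease,
\begin{equation}\label{HS}
H(x_n)\ge b_nS(x_n)\qquad\text{whenever }x_n>0 .
\end{equation}
By telescoping,
\begin{equation}\label{Sstep}
S(x_{n+1})-S(x_n)=\frac1{2n+\eta},\qquad n\ge0 .
\end{equation}

If $\eta\le1$, then $x_0\le0$, so $H(x_0)\ge0$ and $S(x_0)\ge0$. By (\ref{HS}) and (\ref{Sstep}), every $H(x_n)$ is nonnegative and we are done.

Suppose now that $\eta>1$, so that (\ref{HS}) applies for all $n\ge0$. Multiplying (\ref{root}) by $\zeta_N$ gives
\[
\sum_{k\ge1}4g_k\left(\frac1{2k}+\frac1{\zeta_N-2k}\right)=1 .
\]
The parenthesis is positive for $k\le N$ and negative for $k>N$. Since the $g_k$ increase, the sum of the parentheses is at least $1/(4g_N)>1/4$. Therefore
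\[
S(x_N)=\sum_{k\ge1}\left(\frac1{2k-1}+\frac1{\zeta_N-2k}\right)>\log2+\frac14>0.94 .
\]
Let $L_k=b_0+\dots+b_{k-1}$. Summation by parts and (\ref{Sstep}) yield
\[
\sum_{n=0}^Nb_nS(x_n)=S(x_N)L_{N+1}-\sum_{k=1}^N\frac{L_k}{2k-2+\eta}\ \ge\ 0.94\sum_{k=0}^Nb_k-\sum_{k=1}^N\frac{L_k}{2k-1}.
\]
By (\ref{recursion}) and Lemma \ref{coefficients}, $L_k\le4kb_k/\pi$. For $k\ge2$ this gives $L_k/(2k-1)\le 8b_k/(3\pi)<0.94\,b_k$. For $k=1$ we have $L_1=b_0<0.94(b_0+b_1)$, since $b_1=\pi b_0/4$. Hence $\sum_{n=0}^Nb_nS(x_n)>0$.

Finally, both $S(x_n)$ and the weights $w_n=b_{N-n}e^{-(2N-2n+1)\delta}$ increase with $n$. If $n_0$ is the first index in $\{0,\dots,N\}$ with $S(x_{n_0})\ge0$, then
\[
\sum_{n=0}^Nw_nH(x_n)\ge\sum_{n=0}^Nw_nb_nS(x_n)\ge w_{n_0}\sum_{n=0}^Nb_nS(x_n)>0 .\qedhere
\]
\end{proof}

\begin{lem}\label{kernelLemma}
The kernel has the following properties.
\begin{enumerate}
\item[(i)] For $z>0$, $K(z,z)=\bar\nu(z)$ and $\int_0^z\tau(z-\sigma)^2\nu(d\sigma)\le K(0,0)$.
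\item[(ii)] For $0\le z<\tilde z$, the function $z'\mapsto K(z,z')-K(\tilde z,z')$ is nonnegative and nonincreasing on $[\tilde z,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $z>0$, Lemma \ref{measure} gives
\[
m_k-\int_0^ze^{2k\sigma}\nu(d\sigma)=\sum_{N\ge1}\nu_N\frac{e^{(2k-\zeta_N)z}}{\zeta_N-2k}.
\]
Expand both factors $\tau$ in (\ref{kernel}) by (\ref{tau}), and use this identity with $k=i+j+1$. For $0<z\le z'$ we obtain
\begin{equation}\label{series}
K(z,z')=\sum_{N\ge1}\nu_Ne^{-\zeta_Nz}\sum_{i,j\ge0}\frac{a_ia_j\,e^{-(2i+1)(z'-z)}}{\zeta_N-2(i+j+1)} .
\end{equation}
By (\ref{separation}), the series converges absolutely and uniformly on $\varepsilon\le z\le z'$ for each $\varepsilon>0$. So $K$ is finite and continuous there. For $z'=z$, the inner sum is $1/\zeta_N$ by (\ref{root}), which gives $K(z,z)=\bar\nu(z)$. The integral in (i) is then $\sum_kq_km_ke^{-2kz}-\bar\nu(z)\le K(0,0)$.

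For $0<z<z'$ we may differentiate (\ref{series}) termwise. By Lemma \ref{sign},
\[
\partial_z\partial_{z'}K=\sum_{N\ge1}\nu_Ne^{-\zeta_Nz}\sum_{i\ge0}b_ie^{-(2i+1)(z'-z)}H(\zeta_N-2i-1)\ge0 .
\]
This proves the monotonicity in (ii) when $z>0$. Nonnegativity follows because $K(z,z')\to0$ as $z'\to\infty$.

To include $z=0$, note that (i) and the Cauchy--Schwarz inequality give $\int_0^z\tau(z-\sigma)\nu(d\sigma)\to0$ as $z\downarrow0$. Hence $K(z,z')\to K(0,z')$ for each $z'>0$.
\end{proof}

\begin{prop}\label{quadratic}
Let $0=z_0<z_1<\dots<z_p$. Let $o_0,\dots,o_p$ be vectors such that
\begin{equation}\label{rogers}
\langle o_k,o_l-o_k\rangle\ge0\qquad\text{for }k<l,
\end{equation}
and put $e_0=o_0$ and $e_k=o_k-o_{k-1}$. Then
\[
\sum_{k,l=0}^pK(z_k,z_l)\langle e_k,e_l\rangle\ge K(0,0)|e_0|^2+\sum_{k=1}^p\bar\nu(z_k)|e_k|^2 .
\]
\end{prop}

\begin{proof}
By Lemma \ref{kernelLemma}(i), the right side is the sum of the diagonal terms. For $k<l\le p$ let $d_{kl}=K(z_k,z_l)-K(z_{k+1},z_l)$, and put $d_{k,p+1}=0$. Summing by parts in $k$ and then in $l$,
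\[
\sum_{k<l}K(z_k,z_l)\langle e_k,e_l\rangle=\sum_{k<l}(d_{kl}-d_{k,l+1})\langle o_k,o_l-o_k\rangle+\sum_{l=1}^p\bar\nu(z_l)\langle o_{l-1},o_l-o_{l-1}\rangle .
\]
Every term on the right is nonnegative, by Lemma \ref{kernelLemma}(ii) and (\ref{rogers}).
\end{proof}

\section{Dissection of a Box along Its Faces}\label{SecDissection}

The following dissection is that of \citet{Rogers1958}. See \citet{Zwierzynski2026} for its recent use, by Karasev and by that author, in the study of sections of the cube. Ordered Gaussian integrals like the ones below appear there, and also in the law of the knots of least angle regression \citep{AzaisDeCastro2022}.

Let $P\in\mathcal P_p$. A \emph{flag} is a chain of faces $P=F_0\supset F_1\supset\dots\supset F_p$ with $\dim F_k=p-k$. Given a flag, let $o_k$ be the point of $F_k$ nearest to the origin. Since $F_k$ is convex and contains $o_l$ for $l>k$, condition (\ref{rogers}) holds. Define $e_k$ as in Proposition \ref{quadratic}. For $k\ge1$, let $h_k$ be the distance from $o_{k-1}$ to $\aff F_k$, so that
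\begin{equation}\label{heights}
h_k\le|e_k| .
\end{equation}
We call the flag \emph{proper} if all the $h_k$ are positive.

A polytope is the union of the pyramids that join any one of its points to its facets, and these pyramids do not overlap. Applying this repeatedly, each face $F_j$ is dissected into the simplices $\conv(o_j,\dots,o_p)$, one for each continuation $F_{j+1}\supset\dots\supset F_p$ with $h_{j+1},\dots,h_p>0$. Such a simplex has volume $h_{j+1}\cdots h_p/(p-j)!$. It is the image of $\{1\ge y_{j+1}\ge\dots\ge y_p\ge0\}$ under the map $y\mapsto o_j+\sum_{k>j}y_ke_k$, whose Jacobian is therefore $h_{j+1}\cdots h_p$.

Let $\Omega$ be the set of pairs formed by a proper flag and a vector $0<z_1<\dots<z_p$, and put $z_0=0$. Let $\omega$ be the product of counting measure on the proper flags and $\prod_{k=1}^p\frac12e^{-z_k}dz_k$. For $\sigma\ne0$, define on $\Omega$
\begin{gather*}
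x_\sigma=\sum_{k\ge0:\,z_k>\sigma}\tau(z_k-\sigma)e_k,\qquad
\Delta_\sigma=|x_\sigma|^2-\sum_{k\ge1:\,z_k>\sigma}\tau(z_k-\sigma)^2,\\
f_\sigma=e^{-\Delta_\sigma/2}\prod_{k\ge1:\,z_k>\sigma}h_k .
\end{gather*}
For negative $\sigma$, the function $f_\sigma$ describes the normal law on a dilate of $P$. For positive $\sigma$, it describes a mixture of normal laws on cones spanned by the faces. The next lemma is where the bound on the number of facets enters.

\begin{lem}\label{mass}
If $\sigma<0$, then $\int f_\sigma\,d\omega=e^{-p\sigma}\gamma(\tau(-\sigma)P)$. If $\sigma>0$, then $\int f_\sigma\,d\omega\le1$.
\end{lem}

\begin{proof}
For each $k\ge1$ with $z_k>\sigma$, substitute $y_k=\tau(z_k-\sigma)$. By (\ref{tau}),
\[
\tfrac12e^{-z_k}e^{y_k^2/2}\,|dz_k|=e^{-\sigma}\frac{|dy_k|}{\sqrt{2\pi}} .
\]

Let $\sigma<0$ and $t=\tau(-\sigma)$. Then $x_\sigma=to_0+\sum_{k\ge1}y_ke_k$, with $t>y_1>\dots>y_p>0$. This point ranges over $t\conv(o_0,\dots,o_p)$, with Jacobian $h_1\cdots h_p$. Summing over the flags gives the first claim.

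Let $\sigma>0$. Fix $j\in\{0,\dots,p\}$ and an initial chain $F_0\supset\dots\supset F_j$. Consider the part of $\Omega$ where the flag begins with this chain and exactly $j$ of $z_1,\dots,z_p$ are at most $\sigma$. The integral over $z_1,\dots,z_j$ is $(1-e^{-\sigma})^j/(2^jj!)$. The other variables range over $y_{j+1}>\dots>y_p>0$, so
\[
x_\sigma=\sum_{k>j}(y_k-y_{k+1})(o_k-o_j),\qquad y_{p+1}=0,
\]
ranges over the cone generated by the vectors $o_k-o_j$. The integral over these variables is $e^{-(p-j)\sigma}$ times the standard Gaussian measure of that cone in the linear space $\aff F_j-o_j$.

The cones of different continuations do not overlap, because the corresponding simplices share the vertex $o_j$ and do not overlap. So their Gaussian measures add up to at most $1$. Since $P\in\mathcal P_p$, there are at most $2^jp!/(p-j)!$ initial chains. Therefore
\[
\int f_\sigma\,d\omega\le\sum_{j=0}^p\binom pj(1-e^{-\sigma})^je^{-(p-j)\sigma}=1 .\qedhere
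\]
\end{proof}

\section{Comparison of the Boxes in the Input and PC Spaces}\label{SecComparison}

We begin with the standardized population. By (\ref{cdef}), the right side of (\ref{mainIneq}) below is the conditional second moment of the centered cube of the same measure as $B$.

\begin{teo}\label{main}
Let $B\in\mathcal P_p$ and write $\gamma(B)=e^{-p\ell}$. Then
\begin{equation}\label{mainIneq}
\E\bigl[|W|^2\bigm|W\in B\bigr]\ge p\,(1-c(\ell)),
\end{equation}
with equality if and only if $B$ is a centered cube.
\end{teo}

\begin{proof}
Apply Section \ref{SecDissection} to $P=B/\tau(\ell)$, and take $\theta$, $\nu$ and $K$ from Section \ref{SecKernel}. By Lemma \ref{mass}, $\mu=f_{-\ell}\,\omega$ is a probability measure on $\Omega$. Let $\dot\Delta=\partial_\sigma\Delta_\sigma|_{\sigma=-\ell}$.

For $\sigma$ near $-\ell$, both $\Delta_\sigma$ and its derivative are bounded on $\Omega$. So we may differentiate the first identity of Lemma \ref{mass} under the integral sign. A change of variables shows that
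\begin{equation}\label{elasticity}
\frac{d}{dt}\log\gamma(tB)\Big|_{t=1}=p-\E\bigl[|W|^2\bigm|W\in B\bigr],
\end{equation}
and $\partial_\sigma\log\tau(-\sigma)=1/c(-\sigma)$. We obtain
\begin{equation}\label{derivative}
\E_\mu\dot\Delta=\frac2{c(\ell)}\Bigl(\E\bigl[|W|^2\bigm|W\in B\bigr]-p(1-c(\ell))\Bigr).
\end{equation}
It is thus enough to show that $\E_\mu\dot\Delta\ge0$.

By Lemma \ref{kernelLemma}(i), $\int|\Delta_\sigma|\,\nu(d\sigma)$ is bounded on $\Omega$, which justifies the integrations that follow. For $\sigma>0$, Jensen's inequality and Lemma \ref{mass} give $\E_\mu\log(f_\sigma/f_{-\ell})\le0$. In other words,
\[
\E_\mu\Bigl[\Delta_\sigma-\Delta_{-\ell}+\sum_{k\ge1:\,z_k\le\sigma}\log h_k^2\Bigr]\ge0 .
\]
Averaging with respect to $\nu$,
\begin{equation}\label{entropy}
\E_\mu\Bigl[\int\Delta_\sigma\,\nu(d\sigma)-\Delta_{-\ell}\Bigr]\ge-\E_\mu\sum_{k=1}^p\bar\nu(z_k)\log h_k^2 .
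\end{equation}
On the other hand, by (\ref{kernel}) and Proposition \ref{quadratic}, at every point of $\Omega$ we have
\begin{align}
\Delta_{-\ell}+\theta\dot\Delta-\int\Delta_\sigma\,\nu(d\sigma)&=\sum_{k,l=0}^pK(z_k,z_l)\langle e_k,e_l\rangle-\sum_{k=1}^pK(z_k,z_k)\nonumber\\
&\ge K(0,0)|e_0|^2+\sum_{k=1}^p\bar\nu(z_k)\bigl(|e_k|^2-1\bigr).\label{pointwise}
\end{align}
Take expectations in (\ref{pointwise}) and add (\ref{entropy}):
\begin{equation}\label{deficit}
\theta\,\E_\mu\dot\Delta\ge K(0,0)|e_0|^2+\E_\mu\sum_{k=1}^p\bar\nu(z_k)\bigl(|e_k|^2-1-\log h_k^2\bigr).
\end{equation}
Every term is nonnegative, by (\ref{heights}) and $\log x\le x-1$. This proves (\ref{mainIneq}).

Centered cubes give equality. Conversely, suppose that equality holds. By (\ref{deficit}), $o_0=0$, and $|e_k|=h_k=1$ for all $k\ge1$ in every proper flag. Then $e_k$ is perpendicular to $\aff F_k$, so $e_1,\dots,e_p$ are orthonormal. Each simplex of the dissection is thus an orthogonal image of one of the $2^pp!$ congruent simplices of $[-1,1]^p$. Since $\gamma(\tau(\ell)P)=e^{-p\ell}$, there are exactly $2^pp!$ proper flags. No member of $\mathcal P_p$ has more flags than that. Hence all flags are proper, and every face of dimension $d\ge1$ has $2d$ facets.

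The facet hyperplanes of $P$ are now at distance $1$ from the origin, and the affine hulls of the faces of codimension two are at distance $\sqrt2$. So adjacent facets are perpendicular. Each of the $2p$ facets is adjacent to all of the others but one. The normals therefore form $p$ pairs that span mutually orthogonal subspaces of $\mathbb R^p$. These subspaces must be lines, and $P$ is a centered cube.
\end{proof}

\begin{remark}
Theorem \ref{main} identifies an objective of PRIM that fastPRIM solves exactly. Let the response be the logarithm of the density of $X\sim N(\mathbf 0,\Sigma)$. Its average over a box $C$ is a constant minus $\frac12\E[|W|^2\mid W\in\Sigma^{-1/2}C]$. If $\Sigma^{-1/2}C$ is a cube, the orthonormal axes $n_j$ of $C$ satisfy $n_i'\Sigma n_j=0$ for $i\ne j$, so they are principal axes. Hence, among bounded boxes of probability $\beta$ in any position and orientation, the maximizers of the average are precisely the fastPRIM boxes in the PC space.
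\end{remark}

\begin{remark}
Applying Theorem \ref{main} to $\varepsilon B$ and letting $\varepsilon\to0$ gives
\[
\int_B|x|^2dx\ge\frac p{12}\Vol(B)^{1+2/p},\qquad B\in\mathcal P_p .
\]
In the plane, this is the quadrilateral case of the moment lemma of \citet{FejesToth1972}.
\end{remark}

For $B\in\mathcal P_p$ and $t>0$, let $s_B(t)=T(\gamma(tB)^{1/p})$. This is the half-side of the centered cube with the same measure as $tB$.

\begin{teo}\label{dilation}
If $B\in\mathcal P_p$ is not a centered cube, then $s_B(t)/t$ is strictly decreasing on $(0,\infty)$. In particular, if $Q$ is a centered cube with $\gamma(Q)=\gamma(B)$, then
\[
\gamma(tB)<\gamma(tQ)\ \text{ for }t>1,\qquad\gamma(tB)>\gamma(tQ)\ \text{ for }0<t<1 .
\]
\end{teo}

\begin{proof}
Write $\gamma(tB)=e^{-p\ell(t)}$, so that $s_B(t)=\tau(\ell(t))$. By (\ref{elasticity}) and Theorem \ref{main}, both applied to $tB$,
\[
\frac{d\log s_B(t)}{d\log t}=\frac{p-\E[|W|^2\mid W\in tB]}{p\,c(\ell(t))}<1 .\qedhere
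\]
\end{proof}

We can now answer the question of Section \ref{Intro}.

\begin{teo}\label{gain}
Let $X\sim N(\mathbf 0,\Sigma)$, with $\Sigma$ positive definite and not diagonal. Then the gains $G$ and $G^*$ are strictly increasing on $(0,1)$. Both tend to $1$ as $\beta\to0$, and to $(\det R)^{-1/2}$ as $\beta\to1$.
\end{teo}

\begin{proof}
Let $C$ be a centered box parallel to the input axes, and let $B=\Sigma^{-1/2}C$. The facet normals of $B$ are the columns of $\Sigma^{1/2}$, whose Gram matrix is $\Sigma$. So $B$ is not a cube. Define the increasing function $t=t(\beta)$ by $\Prob[X\in tC]=\beta$. Then
\[
G_C(\beta):=\frac{\Vol(tC)}{V_{PC}(\beta)}=\frac{\Vol(C)}{2^p\sqrt{\det\Sigma}}\left(\frac t{s_B(t)}\right)^p
\]
is strictly increasing by Theorem \ref{dilation}. The gain $G$ is the case in which $C$ has half-sides $\sqrt{\Sigma_{jj}}$.

Centering a box does not lower its probability \citep{Anderson1955}, so $G^*=\inf_CG_C$. A centered box of probability $\beta$ has half-sides at least $\sqrt{\Sigma_{jj}}\,T(\beta)$, so the infimum is attained by compactness. If $\beta<\beta'$ and $C$ is optimal for $\beta'$, then $G^*(\beta)\le G_C(\beta)<G_C(\beta')=G^*(\beta')$.

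Let $\varphi_0$ be the density of $X$ at its mode. As $\beta\to0$, both $V(\beta)$ and $V_{PC}(\beta)$ are asymptotic to $\beta/\varphi_0$, while $\beta/\varphi_0\le V^*(\beta)\le V(\beta)$. This gives the first limit. For the second, the lower bound on the half-sides and the union bound give
\[
T(\beta)^p\le\frac{V^*(\beta)}{2^p\prod_j\sqrt{\Sigma_{jj}}}\le\frac{V(\beta)}{2^p\prod_j\sqrt{\Sigma_{jj}}}\le T\Bigl(1-\frac{1-\beta}p\Bigr)^p .
\]
As $\beta\to1$, these two quantiles and $T(\beta^{1/p})$ are all asymptotic to $\sqrt{-2\log(1-\beta)}$. It remains to note that $\det\Sigma=\det R\cdot\prod_j\Sigma_{jj}$.
\end{proof}

The last result restates Theorem \ref{dilation} for normal maxima. A positive random variable is smaller than another in the \emph{star order} if the quantile function of the second, divided by that of the first, is nondecreasing \citep{ShakedShanthikumar2007}.

\begin{teo}\label{maxima}
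Let $X\sim N(\mathbf 0,\Sigma)$ in $\mathbb R^p$, where $\Sigma\ne0$ may be singular, and let $M=\max_j|X_j|$. Then $\max_j|W_j|$ is smaller than $M$ in the star order. Moreover, $M$ has a density $f_M$ such that, with $\beta=\Prob[M\le t]$,
\begin{equation}\label{density}
t f_M(t)\le p\,\beta\,c\Bigl(\frac1p\log\frac1\beta\Bigr)\le\frac2e\log p+2,\qquad t>0 .
\end{equation}
The first inequality is an equality for all $t$ when $\Sigma=\mathbf I$. The constant $2/e$ cannot be lowered.
\end{teo}

\begin{proof}
Let $s(t)=T(\Prob[M\le t]^{1/p})$. If $\Sigma$ is invertible, then $s=s_B$ for $B=\Sigma^{-1/2}[-1,1]^p$. So $s(t)/t$ is nonincreasing, and it is constant when $\Sigma=\mathbf I$. For singular $\Sigma$ the monotonicity follows by approximating with $\Sigma+\varepsilon\mathbf I$, since $M$ has no atoms. As $t$ and $s(t)$ are quantiles of the same order of $M$ and $\max_j|W_j|$, this is the star order.

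Because $s$ is increasing and $s(t)/t$ is nonincreasing, $s$ is locally Lipschitz, with $ts'/s\le1$ almost everywhere. This is the first inequality in (\ref{density}).

By (\ref{rk}) and Lemma \ref{coefficients},
\[
c'(z)\le\sum_{k\ge1}\frac2ke^{-2kz}=-2\log(1-e^{-2z})\le2\log\Bigl(1+\frac1{2z}\Bigr).
\]
Integrating, $c(z)\le2z+2z\log(1+1/(2z))$. With $x=\log(1/\beta)$, the middle term of (\ref{density}) is therefore at most
\[
2xe^{-x}\Bigl[1+\log p+\log\Bigl(1+\frac1{2x}\Bigr)\Bigr]\le\frac2e(1+\log p)+1\le\frac2e\log p+2 .
\]
Finally, $g_k\to1$ gives $c(z)\sim2z\log(1/z)$ as $z\to0$. So at $\beta=1/e$ the middle term is asymptotic to $(2/e)\log p$ as $p\to\infty$.
\end{proof}

\begin{remark}
Suppose that the variances equal $1$. Then $T(\beta^{1/p})$ is \v Sid\'ak's critical value for $p$ simultaneous intervals at level $\beta$. Theorem \ref{maxima} says that the exact critical value divided by \v Sid\'ak's is nondecreasing in $\beta$. The ratio tends to $1$, so it never exceeds $1$, and this is the inequality $\Prob[M\le t]\ge u(t)^p$ of \citet{Sidak1967}.

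For a common threshold, the refinement of \citet{AssoulineChorSadovsky2024} says that $\Prob[M\le t]/u(t)^p$ is nonincreasing. Equivalently, $tf_M(t)\le p\beta\,c(-\log u(t))$. Since $\beta\ge u(t)^p$ and $c$ is increasing, (\ref{density}) implies this bound as well.
\end{remark}

\section{Discussion}

The comparison of boxes around an ellipsoid in \citet{DiazDazardRao2014} gives the volume ratio $(\det R)^{-1/2}$. Theorem \ref{gain} shows that, at equal probability, this ratio is the supremum of the gain, approached only as the coverage tends to one. It can grow exponentially with the dimension. For instance, with a common correlation $\rho\in(0,1)$ we have $\det R=(1-\rho)^{p-1}(1+(p-1)\rho)$. At the other end, for a fixed population, the rotation is of almost no use for a very small box around the mode. In between, every additional covering step makes it more valuable, even if the sides of the box in the input space are chosen optimally.

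Our results concern a normal population with known covariance, and do not account for the estimation of the components. Two geometric questions also remain. Lemma \ref{mass} limits the number of facets of every face, and we do not know whether Theorem \ref{main} holds for all polytopes with at most $2p$ facets. Nor have we treated signed maxima, for which the result of \citet{Mulgund2026} suggests that the regular simplex should take the place of the cube.

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{Anderson1955}
Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

\bibitem[Assouline et~al.(2024)]{AssoulineChorSadovsky2024}
Assouline, R., Chor, A. and Sadovsky, S. (2024). A refinement of the \v Sid\'ak--Khatri inequality and a strong Gaussian correlation conjecture. arXiv:2407.15684.

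\bibitem[Aza\"{\i}s and De Castro(2022)]{AzaisDeCastro2022}
Aza\"{\i}s, J.-M. and De Castro, Y. (2022). Multiple testing and variable selection along the path of the least angle regression. \emph{Information and Inference} 11.

\bibitem[Carlitz(1963)]{Carlitz1963}
Carlitz, L. (1963). The inverse of the error function. \emph{Pacific J. Math.} 13, 459--470.

\bibitem[Chernozhukov et~al.(2015)]{CCK2015}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

\bibitem[Dazard and Rao(2010)]{DazardRao2010}
Dazard, J.-E. and Rao, J. S. (2010). Local sparse bump hunting. \emph{J. Comput. Graph. Statist.} 19, 900--929.

\bibitem[D\'{\i}az-Pach\'on et~al.(2014)]{DiazDazardRao2014}
D\'{\i}az-Pach\'on, D. A., Dazard, J.-E. and Rao, J. S. (2014). Unsupervised bump hunting using principal components. arXiv:1409.8630.

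\bibitem[Fejes T\'oth(1972)]{FejesToth1972}
Fejes T\'oth, L. (1972). \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}, 2nd ed. Springer.

\bibitem[Friedman and Fisher(1999)]{FriedmanFisher1999}
Friedman, J. H. and Fisher, N. I. (1999). Bump hunting in high-dimensional data. \emph{Stat. Comput.} 9, 123--143.

\bibitem[Khatri(1967)]{Khatri1967}
Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. \emph{Ann. Math. Statist.} 38, 1853--1867.

\bibitem[Lata{\l}a and Oleszkiewicz(1999)]{LatalaOleszkiewicz1999}
Lata{\l}a, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. \emph{Ann. Probab.} 27, 1922--1938.

\bibitem[Liu et~al.(2023)]{LiuEtAl2023}
Liu, T., D\'{\i}az-Pach\'on, D. A., Rao, J. S. and Dazard, J.-E. (2023). High dimensional mode hunting using pettiest components analysis. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 45, 4637--4649.

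\bibitem[Mulgund(2026)]{Mulgund2026}
Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

\bibitem[Nazarov(2003)]{Nazarov2003}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187. Springer.

\bibitem[Rogers(1958)]{Rogers1958}
Rogers, C. A. (1958). The packing of equal spheres. \emph{Proc. London Math. Soc.} (3) 8, 609--620.

\bibitem[Royen(2014)]{Royen2014}
Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.

\bibitem[Schilling et~al.(2012)]{SSV2012}
Schilling, R. L., Song, R. and Vondra\v cek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.

\bibitem[Shaked and Shanthikumar(2007)]{ShakedShanthikumar2007}
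Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

\bibitem[\v{S}id\'ak(1967)]{Sidak1967}
\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

\bibitem[Vijaykumar(2026)]{Vijaykumar2026}
Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

\bibitem[Zwierzy\'nski(2026)]{Zwierzynski2026}
Zwierzy\'nski, M. (2026). A sharp surface-area extension of Vaaler's theorem. arXiv:2609.27798.

\end{thebibliography}

\end{document}
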